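\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The Optimal Exponent of Sparse Zero-Error Group Testing and Dense Hypergraphs Without Triangles or Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-adaptive group testing design is sparse if each item enters few tests or each test holds few items. Inan, Kairouz and \"Ozg\"ur studied sparse designs that are disjunct, a condition tied to one particular decoder. We allow any decoder, and ask how many tests $t$ are needed to identify at most $d$ defectives among $n$ items with zero error. For all fixed $d\ge 3$ and $w\ge 1$, we show that with at most $w$ tests per item the optimum is $t=n^{1/\lceil w/(d-1)\rceil+o(1)}$. This completes the determination of the Tur\'an exponents of uniform union-free hypergraphs.

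The case that resisted earlier methods is $d=3$ with odd $w$. For $w=3$ it leads to a problem left open by F\"uredi and Ruszink\'o, which we solve: there are linear $3$-uniform hypergraphs with $N$ vertices and $N^{2-o(1)}$ edges that contain no triangle and no $3\times3$ grid. Any six of their edges span at least ten vertices, which proves the conjectured lower bound in the six-edge case of the Brown--Erd\H{o}s--S\'os problem for triple systems. The construction stacks many Behrend-type codes and shifts each layer by a nonlinear function of the previous one.

We also obtain the exponent when a fixed number of outcomes may be wrong. When tests hold at most $\rho=n^{\alpha+o(1)}$ items, with $\frac{l-1}{l}<\alpha<\frac{l}{l+1}$ for an integer $l\ge1$, we show that the noiseless optimum for fixed $d\ge3$ is $(1+o(1))((d-1)l+1)n/\rho$.
\end{abstract}

\section{Introduction}

In combinatorial group testing, at most $d$ out of $n$ items are defective, and a test on a pool of items reports whether the pool contains a defective. The problem goes back to Dorfman \cite{dorfman}. A non-adaptive design fixes all $t$ pools in advance, and a zero-error design must identify every possible defective set. For fixed $d$, logarithmically many tests suffice, at the price of large pools and many tests per item.

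Inan, Kairouz and \"Ozg\"ur \cite{iko} asked what happens when each item may enter at most $w$ tests, or each test may hold at most $\rho$ items. Their motivation was random access, where $w$ is the number of pulses that a device can afford to send. They worked with $d$-disjunct matrices. These are the designs for which it is enough to discard every item that appears in a negative test. For such designs and fixed $d$, individual testing is optimal when $w\le d$, while $w=ld+1$ allows $t=\Theta(n^{1/(l+1)})$ through the construction of Kautz and Singleton \cite{ks}.

Zero-error identification requires less than disjunctness. It only requires that different defective sets give different outcomes, that is, that the design be \emph{separable}. A $d$-separable matrix is $(d-1)$-disjunct, so the distinction is usually ignored. For sparse designs it matters, because replacing $d$ by $d-1$ changes the exponent of $n$. The basic limit of sparse group testing is therefore a question about separable matrices, and its answer was not known even for three defectives and three tests per item. There the known bounds were $\Omega(n^{1/2})$ and $O(n^{3/5})$ \cite{fr,lsz}.

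We determine the exponent for all fixed $d\ge3$ and $w$:
\begin{equation}\label{eq:main}
t=n^{1/\lceil w/(d-1)\rceil+o(1)}.
\end{equation}
The main work is the case $d=3$, $w=2l+1$, where we construct designs with
\[
t\le n^{1/(l+1)}\exp\big(O_l((\log n)^{2/3})\big).
\]
The other cases follow from known constructions and a standard deletion argument. We extend \eqref{eq:main} to a fixed number of wrong outcomes. We also find the leading constant of $t$ when $\rho=n^{\alpha+o(1)}$, for fixed $d\ge3$ and every $\alpha\in(0,1)$ that is not of the form $l/(l+1)$.

The difficulty is visible at $d=w=3$. Regard each item as the triple of tests that it enters. A natural way to obtain a separable design is to make any two triples share at most one test, and to avoid two configurations. A \emph{triangle} consists of three triples that meet pairwise in three distinct points. A \emph{grid} consists of the three rows and the three columns of a $3\times 3$ array. Ruzsa and Szemer\'edi \cite{rs} avoid triangles with $t^{2-o(1)}$ triples, by using Behrend's sphere inside the solution set of a linear equation. A linear equation, however, favors grids: if five triples of a grid satisfy it, so does the sixth. Gishboliner and Shapira \cite{gs} avoid grids with $\Omega(t^2)$ triples by using nonlinear equations, but a system that dense must contain triangles.

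Our construction uses both mechanisms. A test is indexed by a long vector over $\F_p$, whose entries we call layers. Each layer is a Ruzsa--Szemer\'edi system, shifted by a cubic function of the previous layer. Consider the first layer in which the triples of a forbidden configuration differ. That layer is linear, so the sphere rules out triangles in it. If a grid appears in it, the cubic shift prevents the grid from closing in the next layer. The shifts cost no triples, and the only overhead beyond Behrend's is one extra layer at the end.

\subsection{Comparison with Prior Work}

Let $U_d(t,w)$ be the largest number of columns of a $d$-separable matrix with $t$ rows and all column weights equal to $w$. In extremal set theory this is the maximum size of a $d$-union-free $w$-uniform hypergraph. Frankl and F\"uredi \cite{ff} proved $U_2(t,w)=\Theta(t^{\lceil 4w/3\rceil/2})$. For $d\ge3$, Blackburn \cite{blackburn} and Shangguan and Tamo \cite{st} gave the lower bound $\Omega(t^{w/(d-1)})$, against the upper bound $O(t^{\lceil w/(d-1)\rceil})$. F\"uredi and Ruszink\'o \cite{fr} proved $U_d(t,d)\ge t^{2-o(1)}$ for $d\ge4$, but reached only $\Omega(t^{5/3})$ for $d=3$.

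Liu, Shangguan and Zhang \cite{lsz} recently found the asymptotics of $U_d(t,w)$, including the constant, for all $d,w\ge3$ except $w\in\{d,d+1\}$, the pair $(d,w)=(4,7)$, and $d=3$ with odd $w$. In the first two exceptions the exponent follows from \cite{fr} or from deletion, provided that $(d,w)\ne(3,3)$. We settle the exponent in the remaining family. Table~\ref{tab} lists the improvements over the published exponents known to us.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Quantity & Earlier exponent & This paper & Converse\\ \hline
Tests for $d=3$, $w=3$ & $3/5$ \cite{fr} & $1/2$ & $1/2$\\ \hline
Tests for $d=3$, $w=2l+1$ & $2/(2l+1)$ \cite{blackburn,st} & $1/(l+1)$ & $1/(l+1)$\\ \hline
Triples with no six on nine points & $9/5$ \cite{bes} & $2$ & $2$\\ \hline
\end{tabular}
\vspace{3pt}
\caption{Exponents of the number of items (first two rows) and of the number of points (last row).}
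\label{tab}
\end{table}

Several ingredients are borrowed. The sphere argument is due to Behrend \cite{behrend}. Alon and Shapira \cite{as} extended the Ruzsa--Szemer\'edi construction to higher exponents, and Gowers and Janzer \cite{gj} did so using congruent copies of a point configuration. Our Lemma~\ref{lem:sphere} is a variant of these constructions. Lemma~\ref{lem:trade} adapts \cite[Lemma 2.5]{st}. The idea of excluding grids by a nonlinear equation comes from \cite{gs}; see also Pohoata \cite{pohoata}. Looking at the first digit in which several numbers differ is a familiar device in additive constructions. The new ingredient is the stacking in Lemma~\ref{lem:stack}, together with the shifts that make it work.

\subsection{Paper Organization}

Section~\ref{sec:prelim} gives definitions, the lower bound and the known constructions that we use. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:dec} treats encoding and decoding, and Section~\ref{sec:app} gives the application to hypergraphs. Section~\ref{sec:conc} lists what remains open.

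\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. The parameters $d,w,l,\nu$ are fixed, and implied constants may depend on them.

\subsection{Separable Matrices}

A design is a binary $t\times n$ matrix $M$ whose rows are tests and whose columns are items. For a set $S$ of columns, let $M(S)$ be the union of their supports. This is the set of positive tests when $S$ is the defective set.

\begin{definition}
The matrix $M$ is \emph{$(d,\nu)$-separable} if $|M(S)\,\triangle\, M(S')|>\nu$ for all distinct sets $S,S'$ of at most $d$ columns. It is \emph{$d$-separable} if this holds with $\nu=0$.
\end{definition}

Some decoder identifies every defective set in the presence of up to $e$ wrong outcomes if and only if $M$ is $(d,2e)$-separable. Let $t_{\rm col}(d,\nu,n,w)$ be the least number of rows of a $(d,\nu)$-separable matrix with $n$ columns, each of weight at most $w$. Define $t_{\rm row}(d,\nu,n,\rho)$ in the same way, with the weight of each row at most $\rho$ instead.

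As in \cite{ks}, a code of length $w$ over an alphabet of size $q$ gives a matrix with $wq$ rows and column weight $w$. Items are codewords, and test $(i,a)$ contains the codewords with symbol $a$ in coordinate $i$. We say that two sets of words have the \emph{same outcome} if, in every coordinate, they use the same set of symbols.

\subsection{A Lower Bound}

The following private-set argument is standard; compare \cite{iko}.

\begin{proposition}\label{prop:lower}
Let $d\ge2$ and $m\ge1$. A $(d,\nu)$-separable matrix with $t$ rows has at most $t^m$ columns of weight at most $(d-1)m+\nu$.
\end{proposition}

\begin{proof}
Let $x$ be such a column. Discard at most $\nu$ elements of its support, and split the rest into at most $d-1$ nonempty sets of size at most $m$. Suppose each of these sets lies in the support of another column. Those columns form a set $S$ with $|S|\le d-1$ and $|M(S\cup\{x\})\setminus M(S)|\le\nu$, which is impossible. So one of the sets lies in the support of $x$ alone. There are at most $t^m$ nonempty sets of at most $m$ rows.
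\end{proof}

\subsection{Known Constructions}

\begin{proposition}[F\"uredi and Ruszink\'o \cite{fr}]\label{prop:fr}
For fixed $d\ge4$, $U_d(t,d)\ge t^{2-o(1)}$.
\end{proposition}

\begin{proposition}\label{prop:deletion}
Let $d\ge3$, $l\ge1$ and $\nu\ge0$ satisfy $(d-3)(l-1)+\nu\ge1$. Then there are $(d,\nu)$-separable matrices with $n$ columns, all of weight $(d-1)l+\nu+1$, and $O(n^{1/(l+1)})$ rows.
\end{proposition}

Proposition~\ref{prop:deletion} is proved by the deletion method, in the manner of \cite{bes,st}. The proof is in the Appendix. Together, the two propositions leave only $d=3$, $\nu=0$.

\subsection{Thin Codes and Trades}

In this subsection $l\ge1$, and words have length $w=2l+1$ with coordinates $0,1,\dots,2l$. Given three words, we say that one of them is \emph{isolated} in a coordinate if it differs there from both of the others.

\begin{definition}
A code of length $2l+1$ is \emph{thin} if
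\begin{itemize}
\item[(T1)] any two distinct codewords agree in at most $l$ coordinates, and
\item[(T2)] among any three distinct codewords, one is isolated in at least $l+1$ coordinates.
\end{itemize}
A \emph{trade} is a pair of disjoint sets, each of three words, that have the same outcome.
\end{definition}

Subsets of thin codes are thin. For $l=1$, (T2) excludes triangles, and a trade in a thin code is a grid.

\begin{lemma}\label{lem:trade}
Let $\cA\ne\cB$ be sets of at most three words of a thin code. If they have the same outcome, then they form a trade. In particular, a thin code with no trade gives a $3$-separable matrix.
\end{lemma}

\begin{proof}
By symmetry, assume there is a word $X\in\cB\setminus\cA$. In each of its $2l+1$ coordinates, $X$ agrees with a member of $\cA$. By (T1), $|\cA|=3$. Then $\cA\not\subseteq\cB$, and the same argument gives $|\cB|=3$.

Suppose that $Z\in\cA\cap\cB$, and write $\cA=\{Z,A,A'\}$. One of $X,A,A'$ is isolated in at least $l+1$ coordinates, and the other two differ in at least $l+1$ coordinates. Hence $X,A,A'$ are pairwise different in some coordinate. In that coordinate $X$ must agree with $Z$. So $\cA$ uses three symbols there, while $\cB$, which contains $X$ and $Z$, uses at most two. This is a contradiction.
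\end{proof}

For a prime $p>2l$, let
\[
\cR=\{(f(0),\dots,f(2l)) : f\in\F_p[x],\ \deg f\le l\}\subseteq\F_p^{w}
\]
be the Reed--Solomon code. It has $p^{l+1}$ words.

\begin{lemma}\label{lem:sphere}
For every sufficiently large prime $p$, the code $\cR$ has a thin subset of size at least $p^{l+1}\exp(-O(\sqrt{\log p}))$.
\end{lemma}

\begin{proof}
Put $k=l+1$, $D=\lceil\sqrt{\log p}\,\rceil$, $b=\lfloor p^{1/D}\rfloor$ and $m=\lfloor b/(k(2l)^l)\rfloor$. Consider the vector-valued polynomials
\[
P(x)=v_0+v_1x+\dots+v_lx^l,\qquad v_0,\dots,v_l\in\{0,\dots,m-1\}^D.
\]
For $0\le i\le 2l$ we have $P(i)\in\{0,\dots,b-1\}^D$. The additive map $\pi(v)=\sum_{h=1}^D v(h)\,b^{h-1}\bmod p$ is injective on this box, because $b^D\le p$. Thus $(\pi(P(i)))_i$ is a word of $\cR$, and the words of $P$ and $Q$ agree in coordinate $i$ exactly when $P(i)=Q(i)$. In particular, distinct polynomials give distinct words, and (T1) holds.

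The Gram matrix $(\langle v_a,v_{a'}\rangle)_{a,a'}$ takes at most $(Dm^2)^{k^2}$ values. Keep the polynomials with the most frequent value. Since $m=\Theta(p^{1/D})$, their number is at least
\[
m^{Dk}/(Dm^2)^{k^2}\ \ge\ p^k\exp(-O(\sqrt{\log p})).
\]
The function $K(x,y)=\langle P(x),P(y)\rangle$ is the same for all the polynomials kept.

To check (T2), take three distinct ones $P,Q,R$. If there is no coordinate in which exactly two of them agree, then $P$ is isolated wherever it differs from $Q$, and we are done. Otherwise rename them so that $Q(j)=R(j)\ne P(j)$ for some coordinate $j$. Define
\[
h(x)=\langle P(x),Q(j)\rangle-K(x,j),
\]
a real polynomial of degree at most $l$. We have $K(x,j)=\langle Q(x),Q(j)\rangle$, and also $K(x,j)=\langle R(x),R(j)\rangle=\langle R(x),Q(j)\rangle$. So $h(i)=0$ whenever $P(i)=Q(i)$ or $P(i)=R(i)$. On the other hand, $\|P(j)\|^2=\|Q(j)\|^2=K(j,j)$ gives
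\[
h(j)=-\tfrac12\|P(j)-Q(j)\|^2\ne0.
\]
Hence $h$ has at most $l$ roots, and $P$ is isolated in at least $l+1$ coordinates.
\end{proof}

\section{Main Results}\label{sec:main}

We treat the constraint on columns first, and then derive the result for rows from it.

\subsection{Sparse Codewords}

The code of Lemma~\ref{lem:sphere} may contain many trades. We will not try to remove them all. It is enough to make sure that none of them can be continued into a second layer.

\begin{definition}
Let $E\subseteq\cR$ and $F:E\to\F_p^w$. A trade $(\cA,\cB)$ in $E$ \emph{lifts} under $F$ if there is a map $g:\cA\cup\cB\to\cR$ with the following property: after each word $X\in\cA\cup\cB$ is replaced by the word over $\F_p^2$ whose $i$th symbol is
\[
\big(X_i,\ g(X)_i+F(X)_i\big),
\]
the two sets still have the same outcome. The pair $(E,F)$ is \emph{blocking} if $E$ is thin and no trade in $E$ lifts under $F$.
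\end{definition}

\begin{lemma}[Stacking]\label{lem:stack}
Fix $l\ge1$. Suppose that for every sufficiently large prime $p$ there is a blocking pair $(E,F)$ with $|E|\ge p^{l+1}\exp(-O(\sqrt{\log p}))$. Then for all large $n$ there is a thin code of length $2l+1$ with $n$ words and no trade, over an alphabet of size at most $n^{1/(l+1)}\exp(O((\log n)^{2/3}))$.
\end{lemma}

\begin{proof}
Fix a blocking pair and an integer $s\ge1$. To a message $(e_1,\dots,e_s)\in E^s$ assign the $s+1$ \emph{layers}
\begin{equation}\label{eq:layers}
e_1,\quad e_2+F(e_1),\quad \dots,\quad e_s+F(e_{s-1}),\quad F(e_s),
\end{equation}
each a vector in $\F_p^w$. The $i$th symbol of its codeword is the element of $\F_p^{s+1}$ formed by the $i$th entries of the layers. With the conventions $F(e_0)=0$ and $e_{s+1}=0$, layer $j$ equals $e_j+F(e_{j-1})$ for $1\le j\le s+1$.

Given a family of at least two distinct messages, let $j\le s$ be the first index at which they are not all equal. Call $e_j$ the \emph{leading word} of each member. The shift $F(e_{j-1})$ is common to the whole family. Therefore:
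\begin{itemize}
\item[(a)] If the codewords of two members agree in a coordinate, then so do their leading words.
\end{itemize}
We also use the following consequence of the thinness of $E$:
\begin{itemize}
\item[(b)] If three words of $E$, with repetitions allowed, are not all equal, then one of them is isolated in at least $l+1$ coordinates.
\end{itemize}
For distinct words this is (T2). If two of the words coincide, it follows from (T1).

\emph{Thinness.} By (a), the codewords of two distinct messages agree in at most $l$ coordinates. So there are $|E|^s$ distinct codewords, and (T1) holds. By (a) and (b), applied to a family of three messages, (T2) holds.

\emph{Absence of trades.} Suppose that $(\cA,\cB)$ is a trade. Take leading words with respect to the family of all six messages, and let $j$ be the corresponding index. Let $\bar\cA,\bar\cB\subseteq E$ be the sets of leading words of $\cA$ and $\cB$. By (a), they have the same outcome.

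Suppose first that $\bar\cA\ne\bar\cB$. By Lemma~\ref{lem:trade} they form a trade, so the six leading words are distinct. We can therefore define $g(e_j)=e_{j+1}\in\cR$ for each of the six messages. Keep only layers $j$ and $j+1$ of the codewords, and subtract the common shift from layer $j$. The two sets still have the same outcome. This says exactly that $(\bar\cA,\bar\cB)$ lifts under $F$, a contradiction.

Suppose next that $\bar\cA=\bar\cB$. The six leading words are not all equal, so neither are the three that come from $\cA$. By (b), some $A\in\cA$ has a leading word that is isolated among these three in at least $l+1$ coordinates. Choose $B\in\cB$ with the same leading word as $A$. In each of these coordinates $B$ agrees with some member of $\cA$, and by (a) that member can only be $A$. Thus the distinct codewords $A$ and $B$ agree in at least $l+1$ coordinates, contrary to (T1).

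\emph{Parameters.} By Bertrand's postulate, choose a prime $p$ with $\log p=(\log n)^{2/3}+O(1)$. Let $s$ be least such that $|E|^s\ge n$, and keep $n$ codewords. Since $\log|E|\ge(l+1)\log p-O(\sqrt{\log p})$, the logarithm of the alphabet size is
\[
(s+1)\log p\ \le\ 2\log p+\frac{\log n}{l+1}\Big(1+O\big(1/\sqrt{\log p}\,\big)\Big)\ =\ \frac{\log n}{l+1}+O\big((\log n)^{2/3}\big).\qedhere
\]
\end{proof}

We begin with three tests per item, where a single monomial serves as the shift.

\begin{theorem}\label{thm:three}
For all large $n$ there is a $3$-separable matrix with $n$ columns, all of weight $3$, and
\[
t\le\sqrt n\,\exp\big(O((\log n)^{2/3})\big)
\]
rows. It comes from a thin code with no trade. Conversely, every $3$-separable matrix with $n$ columns of weight at most $3$ has $t\ge\sqrt n$.
\end{theorem}

\begin{proof}
The converse is Proposition~\ref{prop:lower} with $m=2$. For the construction, take $l=1$, so that
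\[
\cR=\{(x,y,z)\in\F_p^3: x-2y+z=0\}.
\]
Let $E$ be given by Lemma~\ref{lem:sphere}, and put
\[
F(x,y,z)=(0,\,0,\,x^2y).
\]
By Lemmas~\ref{lem:trade} and~\ref{lem:stack}, it suffices to show that no trade in $E$ lifts.

Let $(\cA,\cB)$ be a trade in $E$. Each symbol of a word on one side is matched on the other side, and two distinct words agree at most once. So every $A\in\cA$ agrees with every $B\in\cB$ in exactly one coordinate, and the table of these coordinates is a Latin square of order three. In particular, in each coordinate the three words on either side have distinct symbols.

Index the words by $a\in\mathbb Z_3$ so that $A_a$ and $B_a$ agree in the first coordinate. The other two coordinates are then matched by the two cyclic shifts of $\mathbb Z_3$. After replacing $a$ by $-a$ if necessary, we have
\[
A_a=(x_a,y_a,z_a),\qquad B_a=(x_a,y_{a+1},z_{a+2}),
\]
with $x_0,x_1,x_2$ distinct. The words $A_{a+1}$ and $B_{a+2}=(x_{a+2},y_a,z_{a+1})$ lie in $\cR$ and have the same last symbol. Hence $2(y_{a+1}-y_a)=x_{a+1}-x_{a+2}$, and
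\begin{equation}\label{eq:vdm}
2\sum_a x_a^2(y_{a+1}-y_a)=\sum_a x_a^2(x_{a+1}-x_{a+2})=-(x_0-x_1)(x_1-x_2)(x_2-x_0)\ne0.
\end{equation}

Suppose that the trade lifts, by means of a map $g$. In each coordinate, the lifted words of $\cA$ have three distinct symbols, and the lifted words of $\cB$ have the same three. Adding their second components gives
\[
\sum_a\big(g(A_a)+F(A_a)\big)=\sum_a\big(g(B_a)+F(B_a)\big)
\]
in $\F_p^3$. Apply the linear form $(x,y,z)\mapsto x-2y+z$, which vanishes on every value of $g$. We obtain $\sum_a x_a^2y_a=\sum_a x_a^2y_{a+1}$, which contradicts \eqref{eq:vdm}.
\end{proof}

For larger odd weights, the code $\cR$ has more parity checks, and a random shift is enough.

\begin{theorem}\label{thm:odd}
Fix $l\ge2$. For all large $n$ there is a $3$-separable matrix with $n$ columns, all of weight $2l+1$, and
\[
t\le n^{1/(l+1)}\exp\big(O((\log n)^{2/3})\big)
\]
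rows. Conversely, every $3$-separable matrix with $n$ columns of weight at most $2l+1$ has $t\ge n^{1/(l+1)}$.
\end{theorem}

\begin{proof}
The converse is Proposition~\ref{prop:lower} with $m=l+1$. For the construction we again need a blocking pair. Put $k=l+1$ and $w=2l+1$. Choose the values of $F:\cR\to\F_p^w$ independently and uniformly at random.

A \emph{pattern} $\Pi$ specifies, for each of the $w$ coordinates, a partition of $\{1,\dots,6\}$ into at most three classes. The number of patterns is a constant $C=C(l)$. Let $V_\Pi\subseteq(\F_p^w)^6$ be the space of six-tuples of words that, in each coordinate, are constant on every class. Let $W=\cR^6$. Then $\dim V_\Pi\le3w$ and $\dim W=6k$.

List the words of a trade in $\cR$ as a six-tuple $\mathbf X$, and apply $F$ and $g$ to such tuples word by word. Suppose the trade lifts. The lifted words use at most three symbols in each coordinate, so their equalities define a pattern $\Pi$. Both $\mathbf X$ and $g(\mathbf X)+F(\mathbf X)$ lie in $V_\Pi$. Consequently
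\[
\mathbf X\in V_\Pi\cap W\qquad\text{and}\qquad F(\mathbf X)\in V_\Pi+W.
\]
For a fixed tuple of six distinct words, $F(\mathbf X)$ is uniform in $(\F_p^w)^6$. The expected number of trades in $\cR$ that lift is therefore at most
\begin{equation}\label{eq:count}
\sum_\Pi\frac{|V_\Pi\cap W|\,|V_\Pi+W|}{p^{6w}}=\sum_\Pi\frac{|V_\Pi|\,|W|}{p^{6w}}\le Cp^{6k-3w}=Cp^3\le Cp^k.
\end{equation}
Fix an $F$ under which at most $Cp^k$ trades lift.

Let $E_0$ be the thin code of Lemma~\ref{lem:sphere}, and write $|E_0|=\delta p^k$. Keep each of its words independently with probability $\epsilon=(\delta/(2C))^{1/5}$. Then delete one word from every surviving trade that lifts. The expected number of words left is at least
\[
\epsilon\delta p^k-\epsilon^6Cp^k=\tfrac12\epsilon\delta p^k\ge p^k\exp(-O(\sqrt{\log p})).
\]
Some outcome $E$ is at least this large, and $(E,F)$ is blocking. Lemmas~\ref{lem:trade} and~\ref{lem:stack} complete the proof.
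\end{proof}

When $l=1$, the bound $Cp^3$ in \eqref{eq:count} exceeds the size of $\cR$ by a factor of order $p$. This is why Theorem~\ref{thm:three} needs the factorization \eqref{eq:vdm}.

We can now give the exponent for all parameters, with or without noise.

\begin{theorem}\label{thm:all}
Fix integers $d\ge3$, $\nu\ge0$ and $w\ge\nu+1$, and let $k=\lceil(w-\nu)/(d-1)\rceil$. As $n\to\infty$,
\[
n^{1/k}\le t_{\rm col}(d,\nu,n,w)\le n^{1/k+o(1)}.
\]
Moreover, $U_d(t,w)=t^{\lceil w/(d-1)\rceil-o(1)}$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Since $w\le(d-1)k+\nu$, the lower bound follows from Proposition~\ref{prop:lower}. For the upper bound put $l=k-1$, so that $w\ge(d-1)l+\nu+1$. We use columns of weight exactly $(d-1)l+\nu+1$.

If $l=0$, test each item on its own $\nu+1$ times. If $l\ge1$ and $(d-3)(l-1)+\nu\ge1$, use Proposition~\ref{prop:deletion}. In the remaining cases $\nu=0$, and either $d=3$ or $l=1$. Theorems~\ref{thm:three} and~\ref{thm:odd} cover $d=3$. Proposition~\ref{prop:fr} covers $l=1$ with $d\ge4$.

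For the last statement, take $\nu=0$ and append a bounded number of all-one rows, so that every column has weight exactly $w$.
\end{proof}

For disjunct matrices, the exponent improves each time the weight grows by $d$. With an arbitrary decoder and $d\ge3$, it improves each time the weight grows by $d-1$. One unit of weight past each threshold is enough to obtain the whole improvement.

\subsection{Sparse Tests}

For $(d,\nu)$-disjunct matrices with row weights at most $\rho$, it is shown in \cite{iko} that the number of tests has order $(d+\nu)n/\rho$ when $\rho$ is a fixed fractional power of $n$. Theorem~\ref{thm:all} gives the leading constant for an arbitrary decoder.

\begin{theorem}\label{thm:rows}
Fix integers $d\ge3$, $\nu\ge0$ and $l\ge1$, and a real number $\alpha$ with $\frac{l-1}{l}<\alpha<\frac{l}{l+1}$. If $\rho=n^{\alpha+o(1)}$ is an integer, then
\[
t_{\rm row}(d,\nu,n,\rho)=(1+o(1))\,\big((d-1)l+\nu+1\big)\,\frac n\rho .
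\]
\end{theorem}

\begin{proof}
Put $w=(d-1)l+\nu+1$. Theorem~\ref{thm:all} gives a $(d,\nu)$-separable matrix with column weights at most $w$ and $t_0\le n^{1/(l+1)+o(1)}$ rows. Since $\alpha<l/(l+1)$, we have $t_0=o(n/\rho)$. Split each test with $r$ items into $\lceil r/\rho\rceil$ disjoint tests with at most $\rho$ items each. If two defective sets give different outcomes on an old test, they do so on at least one of its parts. The new matrix is therefore $(d,\nu)$-separable, and it has at most $t_0+wn/\rho$ rows.

Conversely, consider an optimal matrix. We have just shown that $t=O(n/\rho)$. Since $\alpha>(l-1)/l$, it follows that $t^l=o(n)$. By Proposition~\ref{prop:lower} with $m=l$, all but $o(n)$ columns have weight at least $w$. Counting ones gives $\rho t\ge(1-o(1))wn$.
\end{proof}

For example, with at most three defectives and pools of size $n^\alpha$, the noiseless optimum is $(3+o(1))n/\rho$ throughout $0<\alpha<1/2$. The earlier bound $U_3(t,3)=\Omega(t^{5/3})$ yields this only for $\alpha<2/5$.

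\section{Encoding \& Decoding}\label{sec:dec}

The designs of Theorems~\ref{thm:three} and~\ref{thm:odd} are described by the single pair $(E,F)$, which is much smaller than the matrix. We count time in the random access model.

\begin{theorem}
Fix $l\ge1$. Given tables of size $n^{o(1)}$, any column of the matrix in Theorem~\ref{thm:three} or Theorem~\ref{thm:odd} can be listed in time $\mathrm{poly}(\log n)$, and any set of at most three defectives can be recovered from the noiseless outcomes in time $O(t)+\mathrm{poly}(\log n)$. For $l=1$, the tables can be computed deterministically in time $n^{o(1)}$.
\end{theorem}

\begin{proof}
Store a list of $E$, and an array indexed by $\cR$ that holds the position in the list and the value of $F$ for each word of $E$. These have size $p^{O(1)}=n^{o(1)}$. Number the items $0,\dots,n-1$. To encode an item, write its number in base $|E|$, read the digits as $e_1,\dots,e_s$, and evaluate \eqref{eq:layers}.

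To decode, scan the outcomes. Each coordinate has at most three positive tests, so at most $3^{2l+1}$ words are made up of positive symbols. For each such word, recover $e_1,e_2,\dots$ in turn from \eqref{eq:layers}, and discard the word if it is not the codeword of an item. All defectives survive. By separability, exactly one set of at most three survivors reproduces the outcomes, and it is found by trying all of them.

For $l=1$, the map $F$ is explicit. The set $E$ is found by sorting the at most $p^2$ polynomials of Lemma~\ref{lem:sphere} by their Gram matrices.
\end{proof}

In the random access model of \cite{iko}, this lets $n$ devices, at most three of them active, be identified without error in $n^{1/2+o(1)}$ noiseless slots with three pulses per device. A $3$-disjunct design with the same pulse budget needs $n$ slots.

\section{Hypergraphs Without Triangles or Grids}\label{sec:app}

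A hypergraph is \emph{linear} if any two edges share at most one vertex. For $r\ge4$, F\"uredi and Ruszink\'o \cite{fr} constructed linear $r$-uniform hypergraphs with $N$ vertices and $N^{2-o(1)}$ edges that contain no triangle and no $r\times r$ grid. They left the case $r=3$ open.

That case is tied to the problem of Brown, Erd\H{o}s and S\'os \cite{bes}. Let $f_3(N,v,e)$ be the largest number of edges in a $3$-uniform hypergraph on $N$ vertices in which no $v$ vertices span $e$ edges. It is conjectured that
\[
N^{2-o(1)}\le f_3(N,e+3,e)=o(N^2)
\]
for every $e\ge3$; see \cite{as}. Ruzsa and Szemer\'edi \cite{rs} proved this for $e=3$. Ge and Shangguan \cite{geshang} proved the lower bound for $e\in\{4,5,7,8\}$. The case $e=6$ was missing because of the grid.

\begin{theorem}\label{thm:hyper}
There is a constant $C$ such that, for all large $N$, some linear $3$-uniform hypergraph on $N$ vertices has at least
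\[
N^2\exp\big(-C(\log N)^{2/3}\big)
\]
edges and contains no triangle and no $3\times3$ grid. Any six of its edges span at least ten vertices. Consequently $f_3(N,9,6)=N^{2-o(1)}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:three} with $n=\lceil N^2\exp(-C(\log N)^{2/3})\rceil$. For $C$ large enough, the matrix has at most $N$ rows. Take the supports of its columns as edges, and add isolated vertices as needed. The hypergraph is linear by (T1). Each edge of a triangle would be isolated in only one coordinate, contrary to (T2). The rows and columns of a grid would form a trade.

Suppose that six edges lie within a set of nine vertices. Assume first that three of them share a vertex. These three cover seven vertices. Any further edge contains at most one of the seven, since two would violate linearity or create a triangle. So each of the other three edges contains both remaining vertices, which contradicts linearity.

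Hence each vertex lies in at most two of the six edges. There are eighteen incidences, so each of the nine vertices lies in exactly two. Join two of the edges when they meet. This gives a simple $3$-regular graph on six nodes. It has no $3$-cycle, because the hypergraph has no triangle. The only such graph is $K_{3,3}$. Thus the six edges form a grid, a contradiction.

Finally, $f_3(N,9,6)=O(N^2)$, because six edges through a common pair span only eight vertices.
\end{proof}

A linear $3$-uniform hypergraph with no triangle has $o(N^2)$ edges \cite{rs}. The first statement of Theorem~\ref{thm:hyper} is therefore optimal up to the form of the subpolynomial factor.

\section{Conclusion \& Discussion}\label{sec:conc}

For every fixed $d\ge3$, we determined the exponent of the number of tests in non-adaptive zero-error group testing with a fixed number of tests per item, an arbitrary decoder and a fixed number of wrong outcomes. For pools of size $n^{\alpha+o(1)}$ with $0<\alpha<1$, we determined the leading constant unless $\alpha$ has the form $l/(l+1)$. The new construction behind both results also removes the grids from Ruzsa--Szemer\'edi systems at a subpolynomial cost.

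Three questions remain. First, we do not know whether the factor $n^{o(1)}$ in Theorems~\ref{thm:three} and~\ref{thm:odd} can be replaced by a constant. F\"uredi and Ruszink\'o \cite{fr} conjecture that $U_d(t,d)=o(t^2)$ for $d\ge3$, which would rule this out in Theorem~\ref{thm:three}. Second, the shift in Theorem~\ref{thm:odd} is random, and an explicit one would be preferable. Third, the cubic in Theorem~\ref{thm:three} is tailored to the grid. It would be interesting to know whether stacking can give the Brown--Erd\H{o}s--S\'os lower bound for every number of edges.

\appendix[Proof of Proposition~\ref{prop:deletion}]

Put $k=l+1$ and $w=(d-1)l+\nu+1$, so that $w\ge k$. For a family $S$ of words of length $w$, let $\gamma(S)$ be $w|S|$ minus the number of tests that contain a member of $S$. We first find a code of size $\Omega(q^k)$ over an alphabet of size $q$ such that
\begin{equation}\label{eq:sparse}
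\gamma(S)\le k(|S|-1)-1\qquad\text{whenever }2\le|S|\le2d.
\end{equation}

Choose $N=\lfloor cq^k\rfloor$ words independently and uniformly, where $c>0$ is a small constant. Fix a family $S$ of $u\le2d$ of them and reveal them in order. Then $\gamma(S)$ counts the symbols that repeat an earlier symbol in the same coordinate. Each symbol does so with conditional probability at most $u/q$. Hence $\gamma(S)\ge k(u-1)$ has probability $O(q^{-k(u-1)})$.

The expected number of families that violate \eqref{eq:sparse} is thus $O(N\sum_{u=2}^{2d}c^{u-1})$, which is at most $N/2$ for small $c$. Deleting one word from each of them leaves the required code. Repeated words are removed too, because $w\ge k$. Taking $q=\Theta(n^{1/k})$ gives at least $n$ words and $O(n^{1/k})$ tests.

Now let $S\ne S'$ be sets of at most $d$ codewords. Put $T=S\triangle S'$, $Z=S\cap S'$ and $u=|T|$. Then $|Z|\le d-\lceil u/2\rceil$ and $|T\cup Z|\le 2d$. Let $\iota$ be the number of tests that contain exactly one member of $T$ and no member of $Z$. Each such test distinguishes $S$ from $S'$, so it suffices to prove $\iota\ge\nu+1$.

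By \eqref{eq:sparse}, two codewords agree in at most $l$ coordinates. If $u=1$, this gives $\iota\ge w-l(d-1)=\nu+1$.

Let $u\ge2$. If a test contains $a$ members of $T$ and $b$ members of $Z$, its contribution to $\iota$ is at least
\[
a-\max(a-1,0)-\max(a+b-1,0).
\]
Summing over all tests and using \eqref{eq:sparse},
\[
\iota\ \ge\ uw-\gamma(T)-\gamma(T\cup Z)\ \ge\ \psi(u),\qquad
\psi(u):=uw-k\big(2u+d-\lceil u/2\rceil-2\big)+2.
\]
We have $\psi(3)-\psi(2)=w-k\ge0$ and $\psi(u+2)-\psi(u)=2w-3k=(2d-5)l+2\nu-1\ge0$. Therefore
\[
\iota\ge\psi(2)=(d-3)(l-1)+2\nu\ge\nu+1,
\]
where the last step is the hypothesis of the proposition. \hfill$\square$

\end{document}
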